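# Calibration Using the Missing Entries: Optimal Accuracy for Circular Ultrasound Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n$ sensors placed at random on a circle can be calibrated when the times of flight (ToFs) between close-by sensors are missing and the others carry noise and an unknown delay. Matrix completion treats the missing entries as a perturbation and gives errors of order $n^{-1/2}$. We show that their pattern can be far more informative than the measurements, by an amount that depends on the rational approximations of the blind angle. We prove a lower bound for all estimators and match it in polynomial time, with constants that are uniform in the angle and the noise level. For the blind radius considered by Parhizkar, Karbasi, Oh and Vetterli, the optimal error is $\Theta(\sqrt{\log n}/n)$, and it is attained without reading any ToF. At a fixed noise level the same rate holds for almost every fixed angle, whereas every rational angle gives $\Theta(n^{-3/4})$. On a ring of fixed positive width with their blind radius, no method improves on $n^{-1/2}$ by more than a factor of order $\sqrt{\log n}$.

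## I. Introduction

A tomographic image can only be as accurate as the sensor positions used to compute it. Parhizkar, Karbasi, Oh and Vetterli [1] proposed to find these positions, in a circular ultrasound scanner, from the ToFs between the sensors themselves. Because of the beam width, sensors closer than some radius $\delta$ give no measurement. These *structured missing entries* are filled in by the matrix completion algorithm OptSpace [2], and multidimensional scaling then returns the positions.

The error bound of [1] has one term for the structured missing entries and one for the noise. For Gaussian noise of fixed standard deviation $\sigma$, with the bias $\sigma^2$ subtracted from the squared measurements, the second term dominates and has order $n^{-1/2}$. This is also the order of the Cramér–Rao bound for a fixed set of measured pairs, so there seems to be no room for improvement.

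In the model of [1], however, the set of measured pairs is a function of the positions. It tells us which sensor is the first beyond the blind zone of a given one, and so it measures one angle to a precision of about $1/n$. Such measurements can be chained around the circle. If the blind angle is a sixth of a turn, the chain is back at its start after six steps. If the angle is far from all rationals with small denominator, the chain spreads over the whole array.

We find the exact order of the resulting optimal error when the sensors lie on the circle, which is the zero-width, rank-three case of [1]. There are two difficulties:

- The likelihood is discontinuous in the positions, so the usual information inequalities do not apply.
- Errors accumulate along a chain, and different chains share sensors, so their errors are dependent.

We handle the first by perturbing the positions along a vector field that never changes the missing set. For the second we average over random chains and compute their overlap with a martingale identity.

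### A. Related work

Roy et al. [3] gave an iterative calibration method for the same devices. Javanmard and Montanari [4] analysed localization from noisy short distances. Zhang et al. [5] proved minimax bounds for completion when entries are missing at random. These works extract the positions from the measured values.

The set of structured missing entries is a random geometric graph, and the recovery of positions from such graphs is studied in [6]–[8]. The best guarantee of Dani et al. [8], rescaled to the unit square, is a maximal error of $O(\sqrt{\log n/n})$. Arias-Castro et al. [7] prove a lower bound for worst-case points on an interval. On the circle, Giraud et al. [9] show that $\sqrt{\log n/n}$ is the minimax maximal error for unknown bi-Lipschitz affinities, a class that excludes a sharp cutoff. Closest to our phenomenon is the work of Angel and Spinka [10], who found that *infinite* geometric graphs on a circle behave differently for rational and irrational circumference. We are not aware of earlier finite-sample rates that depend on the arithmetic of the radius.

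Our lower bound is a form of the van Trees inequality [11]. The idea of moving nearly tight constraints together comes from the Mermin–Wagner theorems for hard-core systems of Richthammer [12] and of Miłoś and Peled [13]. Our upper bound uses the method of random paths [14], with a second-moment computation of the kind used for the random average process [15].

The paper is organized as follows. Section II defines the model and Section III the estimator. Section IV states the main results, and Section V proves the main theorem. The remaining proofs are in the Appendix.

## II. Problem Setting

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|$ be the distance from a real number $t$ to the nearest integer. The angles $\theta_1,\dots,\theta_n$ are independent and uniform on $\mathbb T$. Sensor $i$ is at $x_i=(\cos2\pi\theta_i,\sin2\pi\theta_i)$, so the distances are $d_{ij}=2\sin(\pi\|\theta_i-\theta_j\|)$. We write the blind radius as $\delta=2\sin\pi\alpha$ and call $\alpha$ the *blind angle*. The structured missing entries are
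$$S=\big\{\{i,j\}:d_{ij}\le\delta\big\}=\big\{\{i,j\}:\|\theta_i-\theta_j\|\le\alpha\big\}.$$
Each pair belongs to a set $E$ independently with a fixed probability $p\in(0,1]$. For $\{i,j\}\in E\setminus S$ we measure
$$N_{ij}=d_{ij}+d_0+\sigma z_{ij},$$
where the $z_{ij}$ are independent standard Gaussians and $d_0$ is the unknown delay, expressed as a distance. The value $\sigma=\infty$ means that no $N_{ij}$ is available. The parameters $\alpha,\sigma,p$ are known.

The estimator sees $S$ and the measurements. When $p=1$, this is the information assumed in [1]. When $p<1$, we are assuming in addition that structured and random missing entries can be told apart. Our lower bounds remain valid without this assumption.

Let $X$ be the $n\times2$ matrix of positions, and let $X_c$ be $X$ with its column means subtracted. We use the metric of [1], which is invariant under rigid transformations, and the corresponding optimal risk:
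$$d(X,\hat X)=\frac1n\big\|X_cX_c^T-\hat X_c\hat X_c^T\big\|_F,\qquad \mathcal R_n=\inf_{\hat X}\ \sup_{d_0}\ \mathbb E\,d(X,\hat X)^2 .$$
Estimators may be randomized.

The arithmetic of $\alpha$ enters through
$$\ell_\rho=\min_{q\in\{1,2,\dots\}}\max\{q,\ \rho\|q\alpha\|\},\qquad \ell=\ell_n .$$
By Dirichlet's theorem and the definition, for $1\le\rho\le n$,
$$1\le\ell_\rho\le\sqrt\rho,\qquad (\rho/n)\,\ell\le\ell_\rho\le\ell. \tag{1}$$
We also put
$$\Lambda=\min\{\sigma\sqrt n,\ n/\ell\},\qquad \Psi=\log(1+\Lambda)+\Lambda/\ell .$$

Unless stated otherwise, $n$ is large, $(\log n)^2/n\le\alpha\le1/3$, and $c,C$ are positive constants that depend at most on $p$.

## III. Position Reconstruction

### A. Ordering the sensors

Let $B_i=\{j:\|\theta_j-\theta_i\|\le\alpha\}$, and call $i$ and $j$ *twins* if $B_i=B_j$. Let $Z=\{\theta_k\pm\alpha:1\le k\le n\}$, and let $\Gamma(t)$ be the length of the component of $\mathbb T\setminus Z$ containing $t$.

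**Lemma 1.** *There is an event $\mathcal G$ of probability $1-O(n^{-3})$, depending only on the angles, on which the following holds. Two sensors are twins exactly when they lie in the same component of $\mathbb T\setminus Z$. The cyclic order of the twin classes can be computed from $S$, up to reversal, in polynomial time.*

The proof is in Appendix A. We choose the orientation by a fair coin. Since the model and the loss are invariant under reflection, we may assume in the analysis that it is the true orientation. We order each twin class arbitrarily, which gives each sensor a *rank*.

Let $t_1<\dots<t_n<t_1+1$ be the true angles in cyclic order, starting with the first class, and put $t_{r+n}=t_r+1$. Let $t'_r$ be the angle of the sensor that received rank $r$, lifted to $\mathbb R$ next to $t_r$. On $\mathcal G$,
$$|t'_r-t_r|\le\Gamma(t_r). \tag{2}$$
Given $\theta_i$, the points $\theta_k+\alpha$ with $k\ne i$ are independent and uniform. Hence $\mathbb E\,\Gamma(\theta_i)^2\le C/n^2$.

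Permuting twins leaves $S$ unchanged. Therefore, for every $r$, we know the exact index of the first $t_s$ to the right of $t_r+\alpha$, and of the first to the right of $t_r-\alpha$.

The ToFs are used only through the following first estimate, constructed in Appendix B.

**Lemma 2.** *Let $\sigma\le\sqrt n$. Without knowing $d_0$, one can compute in polynomial time numbers $\tilde t_r$, with $\tilde t_{r+n}=\tilde t_r+1$, such that on $\mathcal G$*
$$\tilde t_r=t'_r+c_0+\zeta_r+\varrho_r .$$
*Here $c_0$ does not depend on $r$. Given the angles and ranks, $(\zeta_r)_{r\le n}$ is centred with covariance at most $(C\sigma^2/n)I$, and $\mathbb E[\varrho_r^2\mid\text{angles, ranks}]\le U$ for all $r$, where $\mathbb E[U\mathbf 1_{\mathcal G}]\le C/n^2$.*

### B. The relay walk

Fix an intensity $\rho$, an integer $L\ge1$, and a finite set $\Pi\subset\mathbb T$ of *relays*, lifted periodically to $\mathbb R$. Let $q$ attain $\ell_\rho$. Choose $\alpha^*\in\{\alpha,-\alpha\}$ so that
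$$\alpha^*=\frac{k_0}{q}+\frac{\tau}{\rho},\qquad k_0\in\mathbb Z,\qquad q\tau=\rho\|q\alpha\|\ge0. \tag{3}$$
The integers $k_0$ and $q$ are coprime, since dividing out a common factor would decrease $\ell_\rho$.

Draw $v$ uniformly from $[1/4,1/2]$. Put $J_1=1$, and let $J_2,J_3,\dots$ be independent Bernoulli$(v)$ variables. The walk from $t$ is defined by $P_0=t$ and
$$P_m=\text{the first relay strictly to the right of }P_{m-1}+J_m\alpha^* .$$
Its *waiting lengths* are $\xi_m=P_m-P_{m-1}-J_m\alpha^*\le1$. If $\Pi$ is empty we set $\xi_m=1$. The walk stops at an independent time $M$, uniform on $\{1,\dots,L\}$.

We write $\operatorname{Av}$ for the average over $(v,J,M)$ with $\Pi$ fixed, and $\pi_t$ for the law of $P_M \bmod 1$ under $\operatorname{Av}$. Then
$$\operatorname{Av}P_M=t+c_1+b(t),\qquad b(t)=\operatorname{Av}\sum_{m\le M}(\xi_m-1/\rho), \tag{4}$$
where $c_1$ depends on neither $t$ nor $\Pi$. This constant only rotates the reconstruction.

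If $t$ and the relays are among the $t_r$, the walk can be followed on ranks using $S$ alone. The probability of $(J_1,\dots,J_m)$ depends only on $m$ and on the number of ones, so $\operatorname{Av}$ can be computed in polynomial time by dynamic programming.

To *draw relays at intensity $\rho$* is to choose a Poisson$(\rho)$ number of unused ranks uniformly at random. Below, $\kappa\in(0,1)$ is the absolute constant of Lemma 4.

**Algorithm 1.** Compute the ranks, and proceed according to the noise level.

*Case 1: $\sigma\sqrt n\le n/\ell$.* For each rank $r$:

1. Draw relays from the other ranks at intensity $n/2$, and take $L=\lceil\Lambda/32\rceil$.
2. Run the walk from $t_r$ and output $\hat\theta_r=\operatorname{Av}\tilde t_{\operatorname{rank}(P_M)}$.

*Case 2: $\sigma\sqrt n>n/\ell$.* Let $\lambda=\kappa^{1/4}$ and $H=\lceil\log n/\log(1/\kappa)\rceil$. Choose a uniformly random rank $s$ and put $\hat\theta_s=0$. For each $r\ne s$:

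1. Choose a third rank $r_*$ at random, and put $Q_H(t)=\lfloor t-t_{r_*}\rfloor$.
2. From the remaining ranks draw disjoint relay sets $\Pi_j$, $0\le j<H$, at intensities $\rho_j=(1-\lambda)\lambda^jn/2$.
3. For $j=H-1,\dots,0$, put $Q_j(t)=\operatorname{Av}Q_{j+1}(P_M)$, using the walk from $t$ on $\Pi_j$ with $L=\lfloor\rho_j/(8\ell_{\rho_j})\rfloor$.
4. Output $\hat\theta_r=Q_0(t_r)-Q_0(t_s)$.

The sensor of rank $r$ is placed at angle $\hat\theta_r$. If any step fails, the output is an arbitrary configuration on the circle. The values of $Q_j$ at sensors depend only on ranks, so Case 2 uses no ToF.

## IV. Main Results

**Theorem 1.** *Fix $p\in(0,1]$. There are $c,C,n_0$ such that for all $n\ge n_0$, all $(\log n)^2/n\le\alpha\le1/3$ and all $n^{-1/2}\le\sigma\le\infty$,*
$$\frac{c}{n^2}\Big(\log(1+\Lambda)+\frac\Lambda\ell\Big)\ \le\ \mathcal R_n\ \le\ \frac{C}{n^2}\Big(\log(1+\Lambda)+\frac\Lambda\ell\Big),$$
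*where $\ell=\min_{q\ge1}\max\{q,n\|q\alpha\|\}$ and $\Lambda=\min\{\sigma\sqrt n,n/\ell\}$. Algorithm 1 attains the upper bound. The lower bound holds even if $d_0$ is known.*

At $\sigma=n^{-1/2}$ the risk has the classical order $\sigma^2/n$. It is of smaller order than $\sigma^2/n$ whenever $\sigma\sqrt n\to\infty$.

**Corollary 1.** *Fix $\sigma\in(0,\infty)$, and let $\varepsilon_n=\sqrt{\mathcal R_n}$. The following statements hold with constants that may depend on the fixed parameters.*

1. *If $\delta\asymp\sqrt{\log n/n}$, as in [1], then $\varepsilon_n\asymp\sqrt{\log n}/n$. The same holds for $\sigma=\infty$.*
2. *If $\alpha\in(0,1/3]$ is a fixed rational, then $\varepsilon_n\asymp n^{-3/4}$. For $\sigma=\infty$ it is $\asymp n^{-1/2}$.*
3. *For almost every fixed $\alpha\in(0,1/3]$, $\varepsilon_n\asymp\sqrt{\log n}/n$.*
4. *If $\alpha\in(0,1/3]$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then*
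$$\liminf_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log n}=\frac34+\frac1{2\mu},\qquad\limsup_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log n}=1 .$$

For $\mu>2$, therefore, the optimal error has no single exponent. The proof is in Appendix C.

The gain in part 1 does not extend to rings of fixed positive width.

**Proposition 1.** *Let the sensors be independent and uniform on a ring of central radius $1$ and fixed width $a\in(0,2)$, with the same measurement model. For all $n\ge4$ and $\delta,\sigma>0$, every estimator satisfies*
$$\mathbb E\,d(X,\hat X)\ge c_a\min\{1,\ \sigma/\sqrt n,\ 1/(n\delta)\}.$$

For fixed $\sigma$ and $\delta\asymp\sqrt{\log n/n}$, the right side has order $1/\sqrt{n\log n}$. The proof is in Appendix D.

## V. Proof of Theorem 1

### A. Lower bound

We give the estimator $d_0$ and noisy measurements $N_{ij}$ of all pairs, and we condition on $E$ and on its internal randomness.

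**Reduction to one pair.** Given $\hat X$, let $Y$ be a configuration on the unit circle that minimizes $d(\cdot,\hat X)$. Then $d(X,Y)\le2d(X,\hat X)$. By [16, Lemma 5.4], any two $n\times2$ matrices satisfy
$$\min_{O\in O(2)}\|A-BO\|_F^2\le 2\,\|AA^T-BB^T\|_F^2/\sigma_2(B)^2,$$
where $\sigma_2$ denotes the second singular value. By Hoeffding's inequality, $\sigma_2(X_c)^2\ge n/4$ with probability $1-Ce^{-cn}$. On this event a rigid motion brings $Y$ within root mean square distance $C\,d(X,Y)$ of $X$.

On the unit circle, $\langle x_i,x_j\rangle=1-|x_i-x_j|^2/2$. Averaging over pairs, we find one pair, say $(1,2)$, such that $T=\cos2\pi(\theta_1-\theta_2)$ and $\hat T=\langle y_1,y_2\rangle$ satisfy
$$\mathbb E(T-\hat T)^2\le C\,\mathbb E\,d(X,\hat X)^2+Ce^{-cn}. \tag{5}$$

**Lemma 3.** *Let $V:\mathbb T^n\to\mathbb R^n$ be Lipschitz, with $V_i=V_j$ whenever $\|\theta_i-\theta_j\|=\alpha$, and let $DV$ be its Jacobian. Every bounded estimator $\hat T$ satisfies*
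$$\mathbb E(T-\hat T)^2\ge\frac{(\mathbb E\,V\cdot\nabla T)^2}{\mathbb E\|DV\|_F^2+4\pi^2\sigma^{-2}n\,\mathbb E|V|^2}.$$

The proof is in Appendix E. We now construct a suitable $V$.

**The vector field.** For $1\le k\le n$ let
$$\omega_k=\max\{k/n,\|k\alpha\|\},\qquad a_k=\frac1{\omega_k^2+\Lambda^{-2}},\qquad g(t)=\sum_{k=1}^na_k\cos2\pi kt .$$
Put $\Sigma=\sum_ka_k^2\omega_k^2$ and $g_j=g(\theta_j-\theta_1)$.

Let $\eta=1/(128n)$ and $s_{ij}=\big|\|\theta_i-\theta_j\|-\alpha\big|$. Let $\mathcal C_i(t)$ be the component of $i$ in the graph whose edges are the pairs with $s_{jk}\le t$, and write $\mathcal C_i=\mathcal C_i(\eta)$. Define
$$W_i=\frac1\eta\int_0^\eta\frac1{|\mathcal C_i(t)|}\sum_{j\in\mathcal C_i(t)}g_j\,dt,\qquad V=(\partial_1T)\,W .$$
If $s_{ij}=0$, then $W_i=W_j$. Changing one $s_{jk}$ by $h$ changes the integrand only for $t$ in an interval of length $|h|$. Thus $V$ is Lipschitz, and Lemma 3 applies.

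The components are small. Condition on at most three angles and explore the components of those sensors. Each explored vertex examines a set of measure at most $4\eta$, and the total examined measure is at most $1/32$. The exploration is therefore dominated by at most three Galton–Watson trees with binomial offspring of mean $1/31$. It follows that
$$\mathbb E\big[\,|\mathcal C_j|^5\mid\theta_1,\theta_j,\theta_k\big]\le C. \tag{6}$$
A union bound also gives $\mathbb P(|\mathcal C_j|>1)\le1/32$.

**The numerator.** We have $V\cdot\nabla T=4\pi^2\sin^2(2\pi(\theta_1-\theta_2))\,(W_1-W_2)$. With probability at least $15/16$, $W_1-W_2=g_1-g_2$, and the two sides never differ by more than $4g(0)$. Moreover,
$$\int_0^1\sin^2(2\pi t)\,(g(0)-g(t))\,dt\ge g(0)/2 .$$
Hence
$$\mathbb E\,V\cdot\nabla T\ge\pi^2g(0). \tag{7}$$

**The denominator.** Write $W=A\mathbf g$, where $\mathbf g=(g_j)$. The matrix $A$ is an average of orthogonal projections, so
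$$\mathbb E|W|^2\le g(0)^2+n\|g\|_2^2\le2n\sum_ka_k^2 .$$
Almost everywhere, $DW=A\,D\mathbf g+R$, where $R$ comes from differentiating the $s_{jk}$. The first part satisfies
$$\mathbb E\|A\,D\mathbf g\|_F^2\le2n\|g'\|_2^2\le Cn^3\Sigma .$$

The entry $R_{ij}$ vanishes unless $j\in\mathcal C_i$. In that case fewer than $|\mathcal C_i|$ edges meet $j$, and each contributes at most $\eta^{-1}$ times the oscillation of $\mathbf g$ on $\mathcal C_i$. The squared oscillation is at most $|\mathcal C_i|$ times the sum of $(g_j-g_k)^2$ over the edges of $\mathcal C_i$. Therefore
$$\|R\|_F^2\le\eta^{-2}\sum_{j<k}|\mathcal C_j|^5\,(g_j-g_k)^2\,\mathbf 1\{s_{jk}\le\eta\}.$$
If $h$ is within $\eta$ of $\pm\alpha$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\|g(\cdot+h)-g\|_2^2\le C\Sigma,\qquad\|g(\cdot+h)-g\|_\infty^2\le Cn\Sigma .$$
We use the first bound for pairs not containing sensor 1, and the second for the other $n-1$ pairs. With (6) and $\mathbb P(s_{jk}\le\eta)\le4\eta$, we obtain $\mathbb E\|R\|_F^2\le Cn^3\Sigma$.

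Finally, $\|DV\|_F^2\le C\|DW\|_F^2+C|W|^2$. Since $\omega_k\ge1/n$ and $n\sigma^2\ge\Lambda^2$, the denominator in Lemma 3 is at most
$$Cn^3\sum_ka_k^2(\omega_k^2+\Lambda^{-2})=Cn^3g(0).$$
Together with (7), this gives
$$\mathbb E(T-\hat T)^2\ge\frac c{n^3}\sum_{k=1}^n\frac1{\omega_k^2+\Lambda^{-2}}. \tag{8}$$

**Counting frequencies.** Let $\nu(s)=\#\{k\le n:\omega_k\le s\}$. Take $1/\Lambda\le s\le1$, so that $s\ge\ell/n$. The multiples of an integer attaining $\ell$ show that $\nu(s)\ge\lfloor sn/\ell\rfloor\ge1$. Taking $s=1/\Lambda$, we see that the sum in (8) is at least $n\Lambda/(4\ell)$.

Next, some arc of length $s$ contains at least $s^2n/2$ of the points $k\alpha$ with $0\le k\le sn$. Subtracting the smallest of their indices gives $\nu(s)+1\ge s^2n/2$, and hence $\nu(s)\ge s^2n/4$. Also $\nu(s)=n$ for $s\ge1$. The sum in (8) is therefore at least
$$\sum_k\frac1{2\max\{\omega_k,1/\Lambda\}^2}=\int_{1/\Lambda}^\infty\frac{\nu(s)}{s^3}\,ds\ge\frac n4\log\Lambda+\frac n2 .$$
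Combining the two estimates with (5) and (8) proves $\mathcal R_n\ge c\Psi/n^2$.

### B. Upper bound

The properties of the walk that we need are proved in Appendix F.

**Lemma 4.** *Let $\Pi$ be a Poisson process on $\mathbb T$ of sufficiently large intensity $\rho$, let $1\le L\le\rho/(8\ell_\rho)$, and fix a starting point $t$.*

*(a) For each fixed sequence $J$, the variables $\xi_1,\dots,\xi_{L+1}$ can be coupled to independent exponentials of mean $1/\rho$ so that they agree with probability at least $1-e^{-\sqrt\rho/5}$.*

*(b) We have*
$$\rho^2\,\mathbb E\,b(t)^2+L^2\,\mathbb E\sum_{P\in\Pi}\pi_t(P)^2\le C\big(\log(1+L)+L/\ell_\rho\big).$$

*(c) There is an absolute $\kappa\in(0,1)$ such that, if $L=\lfloor\rho/(8\ell_\rho)\rfloor$, every bounded deterministic $u:\mathbb T\to\mathbb R$ of mean zero satisfies*
$$\mathbb E\int_{\mathbb T}\Big(\int u\,d\pi_t\Big)^2dt\le\kappa^2\|u\|_2^2 .$$

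Our output lies on the circle, so its loss is bounded and events of probability $O(n^{-2})$ can be ignored. These include $\mathcal G^c$, and the events that a relay set is empty or that we run out of ranks. A Poisson number of independent uniform points is a Poisson process. Since we average over the starting ranks, we may thus treat the relay sets as independent Poisson processes, independent of the starting points.

Centring does not increase the Frobenius norm and the cosine is Lipschitz. Hence, for every $c_*\in\mathbb R$,
$$d(X,\hat X)^2\le\frac Cn\sum_{r=1}^n(\hat\theta_r-t'_r-c_*)^2 .$$
By (2), replacing $t'_r$ by $t_r$ costs $C/n^2$ in expectation.

**Case 1.** Here $\Lambda=\sigma\sqrt n$ and $\sigma\le\sqrt n$. By (1), $L\le n/(16\ell)\le\rho/(8\ell_\rho)$ and $\ell_\rho\ge\ell/2$. Lemma 2 and (4) give
$$\hat\theta_r-t_r-c_0-c_1=b(t_r)+\sum_P\pi_{t_r}(P)\big(\zeta_P+\varrho_P+t'_P-t_P\big),$$
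where relays are identified with their ranks. We bound the four second moments.

By Lemma 4(b), the term $b(t_r)$ contributes at most $C\Psi/n^2$. Given the angles and ranks, the weights $\pi_{t_r}$ are independent of $E$ and of the noise. The $\zeta$ term therefore contributes at most
$$\frac{C\sigma^2}n\,\mathbb E\sum_P\pi_{t_r}(P)^2\le\frac{C\sigma^2\Psi}{nL^2}\le\frac{C\Psi}{n^2}.$$
By Jensen's inequality, the $\varrho$ term contributes at most $C/n^2$.

By (2), the last term contributes at most $\mathbb E\operatorname{Av}\Gamma(P_M)^2$. Let $m_0\le M$ be the last index with $J_{m_0}=1$. The point $P_{m_0-1}+\alpha^*$ belongs to $Z$ and lies at distance $\xi_{m_0}+\dots+\xi_M$ to the left of $P_M$. Now take one more step, with $J_{M+1}$ set to 1. The point $P_{M+1}-\alpha^*$ belongs to $Z$ and lies at distance $\xi_{M+1}$ to the right of $P_M$. Thus
$$\Gamma(P_M)\le\xi_{m_0}+\dots+\xi_{M+1}.$$
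Since $M-m_0$ has a geometric tail, Lemma 4(a) bounds this contribution by $C/n^2$.

**Case 2.** Here $\Lambda=n/\ell\ge\sqrt n$, so $\Psi\asymp\log n+n/\ell^2$. All the intensities satisfy $\rho_j\ge cn^{3/4}$. The errors $u_j(t)=Q_j(t)-t$ are 1-periodic, and (4) gives
$$u_j(t)=\int u_{j+1}\,d\pi^{(j)}_t+b_j(t)+\text{constant}.$$
By Lemma 4(b) and (1),
$$\mathbb E\,b_j(t)^2\le\frac C{\rho_j^2}\Big(\log n+\frac{\rho_j}{\ell_{\rho_j}^2}\Big)\le C\Big(\frac n{\rho_j}\Big)^3\frac\Psi{n^2}\le C\lambda^{-3j}\frac\Psi{n^2}.$$

Let $e_j^2=\mathbb E\|u_j-\int u_j\|_2^2$, so that $e_H\le1$. The function $u_{j+1}$ is independent of $\Pi_j$. Lemma 4(c) therefore gives
$$e_j\le\kappa\,e_{j+1}+C\lambda^{-3j/2}\sqrt\Psi/n .$$
Since $\kappa^H\le1/n$ and $\kappa\lambda^{-3/2}=\kappa^{5/8}<1$, we obtain $e_0\le C\sqrt\Psi/n$.

For a random pair of distinct ranks, $t_r$ and $t_s$ are independent and uniform modulo 1, and they are independent of $u_0-\int u_0$. Hence $\hat\theta_r-(t_r-t_s)=u_0(t_r)-u_0(t_s)$ has second moment $2e_0^2\le C\Psi/n^2$. Theorem 1 follows. ∎

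## VI. Conclusion and Future Work

We have determined, up to constants, the optimal calibration error for sensors on a circle with a blind zone. For the blind radius of [1] it is $\sqrt{\log n}/n$, and the pattern of missing entries alone attains it. For general blind angles it is governed by the single Diophantine quantity $\ell$.

The upper bound uses three features of the model: zero width, a sharp edge of the blind zone, and knowledge of $S$. Proposition 1 shows that the first cannot be dropped. We leave open the optimal error for a blurred edge, for a width tending to zero with $n$, and for random erasures that cannot be told apart from $S$.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal D$ be the supremum, over all arcs, of the absolute difference between the fraction of sensors in the arc and its length. Let $\mathcal G$ be the event that

- every arc of length $\alpha$ contains at least $n\alpha/2$ sensors;
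- every arc of length $5\log n/n$ contains between $1$ and $C\log n$ sensors;
- $\mathcal D\le1/200$.

Since $n\alpha\ge(\log n)^2$, Chernoff bounds, a union bound over the gaps and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality give $\mathbb P(\mathcal G)=1-O(n^{-3})$.

Let $\Delta(i,j)=|B_i\triangle B_j|$. If $\|\theta_i-\theta_j\|\ge\alpha$, the difference of the two blind arcs contains an arc of length $\alpha$, because $\alpha\le1/3$. In this case $\Delta(i,j)\ge n\alpha/2$. If $\|\theta_i-\theta_j\|<\alpha$, then $\Delta(i,j)$ is the number of points of $Z$ on the short arc between the two sensors. This proves the description of twins. It also shows that $\Delta\le C\log n$ for consecutive classes.

We claim that distinct classes $i,j$ are consecutive exactly when $\Delta(i,j)<n\alpha/2$ and no third class $k$ satisfies $\Delta(i,k)+\Delta(k,j)=\Delta(i,j)$.

If $\Delta(i,j)<n\alpha/2$ and the classes are not consecutive, any class on the short arc between them satisfies this equation. Conversely, suppose that they are consecutive and that $k$ satisfies it. The three short arcs between $i,j,k$ then have length less than $\alpha$ and cannot cover the circle. So either the arc from $k$ to $i$ contains $j$, or the arc from $k$ to $j$ contains $i$. Either case contradicts the equation. The cycle of classes can thus be read from $\Delta$. ∎

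### B. Proof of Lemma 2

We work on $\mathcal G$ and condition on the angles and ranks. Write $t'_r=r/n-c_0+\chi_r$ with $\sum_{r\le n}\chi_r=0$, and let $\vartheta=\max_r|\chi_r|$. Then $\vartheta\le\mathcal D+10\log n/n\le0.01$, and the DKW inequality gives $\mathbb E[\vartheta^4\mathbf 1_{\mathcal G}]\le C/n^2$.

Let $f(s)=2\sin\pi s$, and let $\mathcal I$ be the set of integers in $[0.4n,0.45n]$. The pairs of ranks $\{r,r+m\}$, with $r$ taken modulo $n$ and $m\in\mathcal I$, are distinct and lie outside $S$. For these pairs $f'(m/n)\ge c$, and
$$N_{r,r+m}-f(m/n)=d_0+f'(m/n)(\chi_{r+m}-\chi_r)+O(\vartheta^2)+\sigma z_{r,r+m}.$$
Let $E_{rm}$ indicate that the pair belongs to $E$, and let $\hat d_0$ be the mean of the left side over the retained pairs. Except with probability $e^{-cn^2}$ there are at least $cn^2$ of these. Since $\sigma\le\sqrt n$, we then have $\mathbb E[(\hat d_0-d_0)^2\mid E]\le C(\vartheta^2+1/n)$.

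Put
$$Y_r=\frac1{p|\mathcal I|}\sum_{m\in\mathcal I}E_{rm}\frac{N_{r,r+m}-f(m/n)-\hat d_0}{f'(m/n)},\qquad(\mathsf H\chi)_r=\frac1{|\mathcal I|}\sum_{m\in\mathcal I}\chi_{r+m}.$$
Then $Y=(\mathsf H-I)\chi+\zeta^0+\varrho^0$ up to a constant vector. The noise terms $\zeta^0_r$ are centred and uncorrelated, with variance at most $C\sigma^2/n$. The remainder is
$$\varrho^0_r=O(\vartheta^2)+\frac1{|\mathcal I|}\sum_m\Big(\frac{E_{rm}}p-1\Big)(\chi_{r+m}-\chi_r)+\frac{d_0-\hat d_0}{|\mathcal I|}\sum_m\frac{E_{rm}/p-1}{f'(m/n)} .$$
Its second moment is at most $C(\vartheta^4+\vartheta^2/n+n^{-2})\le C(\vartheta^4+n^{-2})$.

The matrix $\mathsf H$ is a stochastic circulant, and all entries of $\mathsf H^{60}$ are at least $c/n$. Hence the circulant
$$\mathsf F=\sum_{k\ge0}\big(\mathsf H^k-\mathbf 1\mathbf 1^T/n\big)$$
has absolute row and column sums at most $C$. It annihilates constants and inverts $I-\mathsf H$ on vectors of mean zero. Take $\tilde t_r=r/n-(\mathsf FY)_r$. The lemma holds with $\zeta=-\mathsf F\zeta^0$, $\varrho=-\mathsf F\varrho^0$ and, by Minkowski's inequality, $U=C(\vartheta^4+n^{-2})$. ∎

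### C. Proof of Corollary 1

For fixed finite $\sigma$ we have $\Lambda\asymp\sqrt n$, so $n^2\mathcal R_n\asymp\log n+\sqrt n/\ell$. For $\sigma=\infty$ we have $n^2\mathcal R_n\asymp\log n+n/\ell^2$.

1. If $q\le1/(2\alpha)$, then $\|q\alpha\|\ge\alpha$. Thus $\ell\ge\min\{n\alpha,1/(2\alpha)\}\ge c\sqrt{n/\log n}$.
2. For large $n$, $\ell$ is the denominator of $\alpha$.
3. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $q\|q\alpha\|\ge c_\alpha/\log^2(2q)$ for all $q$. Thus $\ell^2\ge c_\alpha n/\log^2n$.
4. We must show that $\log\ell/\log n$ has lower limit $1/\mu$ and upper limit $1/2$. If $1<\mu'<\mu$, infinitely many $q$ satisfy $\|q\alpha\|\le q^{1-\mu'}$, and then $\ell\le q$ at $n=\lfloor q^{\mu'}\rfloor$. If $\mu'>\mu$, then $\|q\alpha\|\ge cq^{1-\mu'}$ for all $q$, which gives $\ell^{\mu'}\ge cn$. Finally, let $q'$ be a continued fraction denominator of $\alpha$. Every $q<q'$ has $\|q\alpha\|\ge1/(2q')$, so $\ell\ge\sqrt n/2$ at $n=q'^2$. ∎

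### D. Proof of Proposition 1

Again we reveal $d_0$ and noisy measurements of all pairs. The quantity $T(x)=\langle x_1-x_2,x_3-x_4\rangle$ is a signed sum of four entries of $X_cX_c^T$. By averaging over quadruples and relabelling, we obtain an estimator with $\mathbb E|T-\hat T|\le C\,\mathbb E\,d(X,\hat X)$.

Let $\eta=c'\min\{1,\sigma/\sqrt n,1/(n\delta)\}$, and let $x'$ be $x$ with $x_1$ shifted by $(\eta,0)$. The shifted sensor leaves the ring with probability at most $C_a\eta$. The two blind discs differ in area at most $4\delta\eta$, so $S$ changes with probability at most $C_an\delta\eta$. For small $c'=c'(a)$, with probability at least $1/2$ neither event occurs and $|T(x)-T(x')|\ge c_a\eta$.

For such $x$, the laws of the data under $x$ and $x'$ are within total variation distance $\sqrt n\,\eta/(2\sigma)\le1/2$. Hence
$$\mathbb E_x|T(x)-\hat T|+\mathbb E_{x'}|T(x')-\hat T|\ge c_a\eta/2 .$$
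The shift preserves Lebesgue measure, so integrating over these $x$ proves the claim. ∎

### E. Proof of Lemma 3

Let $F(N\mid\theta)$ be the Gaussian density of the measurements. The hypersurfaces $\theta_i-\theta_j=\pm\alpha$ cut $\mathbb T^n$ into cells on which $S$ is constant. For fixed $N$, the estimator $\hat T$ is constant on each cell.

Apply the divergence theorem to $(\hat T-T)FV$ on each cell. There is no boundary term, because $V$ is tangent to the boundary. Summing over the cells and integrating over $N$ gives
$$\mathbb E\,V\cdot\nabla T=\mathbb E\big[(\hat T-T)(\operatorname{div}V+V\cdot\nabla\log F)\big].$$

Given $\theta$, the variable $V\cdot\nabla\log F$ is centred, with variance
$$\sigma^{-2}\sum_{i<j}(V\cdot\nabla d_{ij})^2\le4\pi^2\sigma^{-2}\sum_{i<j}(V_i-V_j)^2\le4\pi^2\sigma^{-2}n|V|^2 .$$
This term is absent when $\sigma=\infty$. By Parseval's identity on $\mathbb T^n$,
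$$\mathbb E(\operatorname{div}V)^2=4\pi^2\sum_{\mathbf k\in\mathbb Z^n}|\mathbf k\cdot\hat V(\mathbf k)|^2\le\mathbb E\|DV\|_F^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### F. Proof of Lemma 4

**Part (a).** Map the cylinder $\mathbb R\times\mathbb Z_q$ to $\mathbb T$ by
$$(z,j)\mapsto t+\alpha^*+z/\rho+jk_0/q .$$
We call $z$ *time* and $j$ the *lane*. The map is a bijection on $[0,\rho/q)\times\mathbb Z_q$. By (3), adding $\alpha^*$ corresponds to the translation $\mathsf T$ by $(\tau,1)$. Since $\tau\ge0$, no move of the walk goes backwards in time.

Pull $\Pi$ back to $[0,\rho/q)\times\mathbb Z_q$, and extend it to later times by an independent Poisson process of unit rate. Run the walk on the cylinder, with its first waiting interval starting at $(0,0)$. By the strong Markov property, for fixed $J$ its waiting times are independent standard exponentials.

The walks on the circle and on the cylinder agree until time $\rho/q$. Since $q\le\ell_\rho$ and $q\tau\le\ell_\rho$, both $L+1$ and $(L+1)\tau$ are at most $\rho/(4q)$. By a Chernoff bound, the walks disagree within $L+1$ steps with probability at most
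$$2^{\rho/(4q)}e^{-3\rho/(8q)}\le e^{-\sqrt\rho/5}.$$

**Part (b).** The waiting sums of both walks have fourth moments bounded by a polynomial in $\rho$, and $\pi_t$ has total mass one. By part (a), passing to the cylinder therefore costs only an additive term $Ce^{-c\sqrt\rho}$. We work there from now on. Norms and inner products refer to Lebesgue measure times counting measure, and $\mathcal M$ is the compensated Poisson measure.

*Reduction to an overlap.* Let $I_m$ be the $m$-th waiting interval, open on the left and closed on the right. These intervals are disjoint, and each contains exactly one relay. Put
$$w=\operatorname{Av}\sum_{m\le L}\mathbf 1_{I_m},\qquad\tilde w=\operatorname{Av}\sum_{m\le M}\mathbf 1_{I_m}\le w .$$
Both functions are predictable with respect to time. We have $\rho\,b(t)=-\int\tilde w\,d\mathcal M$ and $\pi_t(P)=w(P)/L$. The Itô isometry and the compensation formula give
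$$\rho^2\,\mathbb E\,b(t)^2\le\mathbb E\|w\|_2^2,\qquad L^2\,\mathbb E\sum_P\pi_t(P)^2=\mathbb E\|w\|_2^2 . \tag{9}$$

*Removing the dependence between walks.* Let $\gamma=e^{-1/L}$. For fixed $v$, let $w_v$ be the average over $J$ of
$$\sum_{m\ge1}\gamma^{J_2+\dots+J_m}\mathbf 1_{I_m}.$$
Then $0\le w_v\le1$ and $w\le4e\int_{1/4}^{1/2}w_v\,dv$.

At each relay a fraction $v$ of the arriving weight leaves its lane, and reappears multiplied by $\gamma$ at the translated point. With $\mathsf A_v=v(I-\gamma\mathsf T)$, this says that, as distributions,
$$\partial_zw_v=\delta_0-\mathsf A_v(w_v\Pi),\qquad\text{that is,}\qquad(\partial_z+\mathsf A_v)w_v=\delta_0-\mathsf A_v(w_v\mathcal M).$$
Write $\mathrm P(x;k)=e^{-x}x^k/k!$, and define
$$G_v=\sum_{k\ge0}\gamma^k\,\mathsf T^k\big[\mathrm P(vz;k)\mathbf 1\{z>0,\ j=0\}\big],\qquad K_v=\mathsf A_vG_v .$$
The function $G_v$ is bounded and integrable, and termwise differentiation gives $(\partial_z+\mathsf A_v)G_v=\delta_0$. Everything is supported in $z\ge0$, so we may convolve with $G_v$ to obtain
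$$w_v=G_v-K_v*(w_v\mathcal M).$$
In particular $\mathbb Ew_v=G_v$, so $\mathbb E\langle w_v,w_{v'}\rangle$ is finite. We apply the Itô isometry at each point of the cylinder and integrate. This yields
$$\mathbb E\langle w_v,w_{v'}\rangle=\langle G_v,G_{v'}\rangle+\langle K_v,K_{v'}\rangle\,\mathbb E\langle w_v,w_{v'}\rangle . \tag{10}$$

On $z>0$ the function $G_v$ is absolutely continuous, satisfies $\mathsf A_vG_v=-\partial_zG_v$, and vanishes at infinity. Also $G_v(0+,j)=\mathbf 1\{j=0\}$. Hence $\langle G_v,\mathsf A_vG_v\rangle=1/2$. Since $\mathsf T$ is an isometry and $\gamma\le1$,
$$\|K_v\|_2^2=v^2\big((1+\gamma^2)\|G_v\|_2^2-2\gamma\langle G_v,\mathsf TG_v\rangle\big)\le2v\langle G_v,\mathsf A_vG_v\rangle=v\le\tfrac12 .$$
Now (10) gives $\mathbb E\langle w_v,w_{v'}\rangle\le2\langle G_v,G_{v'}\rangle$. Therefore
$$\mathbb E\|w\|_2^2\le C\|\bar G\|_2^2,\qquad\bar G=\int_{1/4}^{1/2}G_v\,dv. \tag{11}$$

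*The deterministic overlap.* The function $\bar G$ is the image of
$$h(x,k)=\gamma^k\int_{1/4}^{1/2}\mathrm P(vx;k)\,dv,\qquad x>0,\quad k=0,1,\dots,$$
under the map $(x,k)\mapsto(x+k\tau,\ k\bmod q)$. We claim that
$$h(x,k)\le\frac{C\,e^{-c(x+k)/L}}{1+x+k}. \tag{12}$$
Since $\int_0^\infty\mathrm P(vx;k)\,dv=1/x$, we have $h\le\gamma^k\min\{1,1/x\}$. This proves (12) for $x/8\le k\le x$. Outside this range, $k$ is below half the Poisson mean or above twice the mean, so $\mathrm P(vx;k)\le e^{-c(x+k)}$ and (12) holds again.

Two points have the same image exactly when they differ by a multiple of $\mathbf q=(-q\tau,q)$, and $|\mathbf q|_1\ge\ell_\rho$. Extending $h$ by zero, we get
$$\|\bar G\|_2^2=\sum_{i\in\mathbb Z}\int h(\mathbf u)\,h(\mathbf u+i\mathbf q)\,d\mathbf u .$$
If the smaller of $|\mathbf u|_1$ and $|\mathbf u+i\mathbf q|_1$ is $r$, the larger is at least $(r+|i|\ell_\rho)/3$. The points of the quadrant with norm in $[r,r+dr]$ have measure at most $(1+r)\,dr$. By (12), the $i$-th term is thus at most $C\int_{|i|\ell_\rho}^\infty e^{-cr/L}(1+r)^{-1}dr$. Summing over $i$,
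$$\|\bar G\|_2^2\le C\int_0^\infty\Big(1+\frac{2r}{\ell_\rho}\Big)\frac{e^{-cr/L}}{1+r}\,dr\le C\Big(\log(1+L)+\frac L{\ell_\rho}\Big).$$
With (9) and (11), this proves part (b).

**Part (c).** By the stationarity of $\Pi$ and Parseval's identity, the left side equals $\sum_{k\ne0}|\hat u(k)|^2\,\mathbb E|\hat\pi_0(k)|^2$. It suffices to show that $\mathbb E|\hat\pi_0(k)|^2\le1-c$ for every integer $k\ne0$.

Use the exponential waiting lengths of part (a). Given $v$, the increments $P_m-P_{m-1}$ for $m\ge2$ are then independent, with characteristic function
$$\varphi=\mathbb E\,e^{2\pi ik(P_m-P_{m-1})}=\frac{1-vB}{1+A},\qquad A=-\frac{2\pi ik}\rho,\quad B=1-e^{2\pi ik\alpha^*}.$$
Jensen's inequality over $(v,J)$ gives
$$1-\mathbb E|\hat\pi_0(k)|^2\ge\mathbb E_v\Big[\frac1{L^2}\sum_{m,m'\le L}\big(1-\operatorname{Re}\varphi^{|m-m'|}\big)\Big]-e^{-\sqrt\rho/5}.$$
Let $L'=\lfloor L/2\rfloor$ and $\beta=\frac1{L'}\sum_{j=1}^{L'}|1-\varphi^j|$. Since $1-\operatorname{Re}z\ge|1-z|^2/2$ on the unit disc, the expression in brackets is at least $\beta^2/6$.

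If $\beta\le1/4$, then for $L'/2\le j\le L'$,
$$|1-\varphi^j|=|1-\varphi|\,\Big|\sum_{0\le i<j}\varphi^i\Big|\ge|1-\varphi|\,(j-L'\beta)\ge L'|1-\varphi|/4 .$$
In all cases, therefore, $\beta\ge\min\{1/4,\ L'|1-\varphi|/8\}$.

Finally, $1-\varphi=(A+vB)/(1+A)$. If $|A|\ge|B|$, then $|A+vB|\ge|A|/2$. Otherwise $|A+vB|\ge|B|/16$ for $v$ outside an interval of length $1/8$. So, for at least half of the values of $v$,
$$|1-\varphi|\ge c\min\big\{1,\ \max\{|k|/\rho,\|k\alpha\|\}\big\}\ge c\,\ell_\rho/\rho\ge c/L .$$
For these values $\beta\ge c$, which proves part (c) for large $\rho$. ∎
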